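# Analysis of the Trade-off Between Invalidation and Specification in Teaching with Features and Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who builds a classifier from features and labels spends labels on two tasks: invalidating a feature set that is insufficient, and specifying the target once the feature set is sufficient. Meek, Simard and Zhu (2016) bound these costs for two learners. With $d$ features, a linear learner needs at most $d+2$ and $d+1$ labels respectively, while a nearest-neighbor learner needs two labels for invalidation and unboundedly many for specification. We prove a tight lower bound for every binary learner that is consistent, is monotonically sufficient, and can be taught any increasing threshold on one real-valued feature. In the worst case over finite sets of objects, either its invalidation cost with $d$ features is at least $d+1$, or its specification cost grows linearly with the number of objects. The underlying result is that every class of finite VC dimension containing the coordinate thresholds of $\mathbb R^d$ has dual Helly number at least $d+1$. We deduce that the best worst-case labeling cost of Error-Driven-Featuring with $d$ features, among these learners, is exactly $d$ when the learner may use the order in which features are taught.

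## 1 Introduction

In interactive machine learning, a person improves a classifier both by labeling objects and by supplying features. Meek, Simard and Zhu (2016) propose that a feature be supplied only in response to a training error, a pattern they call Error-Driven-Featuring (EDF). A teacher who follows this pattern pays in labels twice. She must exhibit the errors that justify new features, and she must then convey the target in the resulting representation.

Their two learning algorithms behave in opposite ways. The one-nearest-neighbor learner exposes an insufficient feature set with two labels, but its cost of specifying a target is not bounded in terms of the number of features $d$. The linear learner has specification cost at most $d+1$, but it can take $d+2$ labels to expose an insufficient feature set. A teacher may want to read the invalidating examples to decide which feature is missing, so a learner with very small invalidation sets and bounded specification cost would be useful. Could a learner have invalidation cost $10$, or $\log d$, or $d/2$, if we accepted a much larger specification cost?

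We show that it cannot, under three assumptions. Two are the properties that Meek, Simard and Zhu single out: the learner is consistent, and adding features never destroys sufficiency. The third is that the learner can be taught any increasing threshold on a single real-valued feature. If such a learner always has invalidation sets of size at most $d$ with $d$ features, then for every $n$ there is a learnable target on $n$ objects for which more than $n/5$ objects must be labeled. A learner of conjunctions has invalidation cost $d+1$ and specification cost at most $d$. Thus, among these learners, the linear learner's invalidation bound can be improved by exactly one label before the specification cost becomes unbounded.

We also determine how far a change of learner can improve their bound of $2(d+1)$ on the labeling cost of EDF. Under the same assumptions, every learner needs $d$ labels in the worst case. The learner of conjunctions needs no more, provided it knows which feature was added last. All of our results concern binary classification and worst-case costs, with sufficiency judged relative to the learner in question. The lower bounds use features with unboundedly many values, such as counts.

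## 2 Related Work

The closest work is that of Meek, Simard and Zhu (2016) and Meek (2016), who analyze the linear and nearest-neighbor learners. Their specification cost descends from the teaching dimension (Goldman and Kearns 1995), which Liu and Zhu (2016) study for regularized linear learners. These results concern a given learner or a given hypothesis class. Our lower bound allows both to be designed freely.

For a consistent learner, the worst-case invalidation cost is the hollow star number of its hypothesis space (Bousquet et al 2020). This number is at most the dual Helly number, or coVC dimension (Kane et al 2019), and equals it whenever the latter is finite. Bousquet et al show that it is $d+2$ for halfspaces and at most the VC dimension plus one for intersection-closed classes. Our upper bounds are elementary variations on this fact and on the familiar learner for axis-parallel boxes (Blumer et al 1989). The main contribution here is the lower bound.

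The hollow star number is not monotone in the class. Aliakbarpour et al (2024) note that adding one hypothesis can reduce it from an arbitrary value to two. Chase and Freitag (2020) enlarge a class, without raising its Littlestone dimension, so as to bound the related consistency dimension. Computing the parameter for thresholds alone therefore says nothing about richer learners. Obstructions to enlargement are known in sample compression: Chase et al (2024) show that embedding a class in an extremal class can increase its VC dimension exponentially. In our setting the larger class need have no special form, and its VC dimension may be any finite number. We know of no earlier determination of the least hollow star number of such a class containing the coordinate thresholds.

Our proof uses two established tools. One is the use of Ramsey's theorem to make behavior depend only on order, as Alon et al (2019) do for private learning. The other is a lemma on essential variables due to Lupanov and Solov'ev and generalized by Salomaa (1963).

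## 3 Features, Labels and Learning Algorithms

This section recalls the model of Meek, Simard and Zhu, states our assumptions on the learner, and describes two learners that satisfy them.

Let $X$ be a finite set of objects and let $c^*:X\to\{0,1\}$ be the target. A *feature* is a function $f:X\to\mathbb R$. A *feature set* $F=\{f_1,\dots,f_d\}$ represents $x$ by $F(x)=(f_1(x),\dots,f_d(x))$. We list features in the order in which they are taught, and a learner may use or ignore this order. A *training set* $T$ is a set of examples $(x,c^*(x))$, and $F(T)$ denotes its image in $\mathbb R^d\times\{0,1\}$.

Given $F$ and $T$, a learner $\mathcal L$ chooses a function $h:\mathbb R^d\to\{0,1\}$ and returns $\mathcal L(F,T)=h\circ F$. Its *hypothesis space* $H_d$ consists of all functions $h$ that it ever chooses with $d$ features. The set $T$ is a *concept teaching set* if $\mathcal L(F,T)=c^*$, and an *invalidation set* if $\mathcal L(F,T)$ misclassifies an example of $T$. A feature set is *sufficient* if it has a concept teaching set.

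We call a learner **admissible** if it has the following three properties.

1. It is *consistent*: its output fits $T$ whenever some member of $H_d$ fits $F(T)$.
2. It is *monotonically sufficient*: a feature set that contains a sufficient one, in any order, is sufficient.
3. It *learns thresholds*: if $c^*(x)=\mathbf 1[f(x)>t]$ for some real $t$, then $\{f\}$ is sufficient.

The maximum-margin learner $\mathcal L_{lin}$ and the one-nearest-neighbor learner $\mathcal L_{1NN}$ of Meek, Simard and Zhu are admissible. We use two further learners.

The first, $\mathcal L_{and}$, learns conjunctions. Let $m_i$ be the least value of $f_i$ on a positive training example. Let $t$ be the greatest value of $f_d$ on a negative training example that satisfies $f_i\ge m_i$ for all $i<d$. Here $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. The learner predicts $1$ exactly when
$$f_1(x)\ge m_1,\quad\dots,\quad f_{d-1}(x)\ge m_{d-1},\quad f_d(x)>t .$$
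With no features it predicts $1$ everywhere.

The second, $\mathcal L_{box}$, predicts $1$ exactly on the smallest closed axis-parallel box containing the positive training examples. This box is empty if there are none. It can be taught decreasing thresholds as well as increasing ones.

**Proposition 1.** *The learners $\mathcal L_{and}$ and $\mathcal L_{box}$ are admissible.*

## 4 Teaching Protocols and Costs

In this section we define the worst-case costs by which we compare learners.

### 4.1 Worst-Case Feature Set Costs

The *concept specification cost* of a sufficient feature set is the size of its smallest concept teaching set. The *invalidation cost* of an insufficient feature set is the size of its smallest invalidation set. For a given learner, $\mathrm{Spec}(d)$ and $\mathrm{Inv}(d)$ are the suprema of these costs over all finite $X$, all targets, and all sufficient (respectively, insufficient) sets of $d$ features.

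**Proposition 2.** *Let $d\ge1$. The learner $\mathcal L_{and}$ has $\mathrm{Spec}(d)\le d$ and $\mathrm{Inv}(d)\le d+1$. The learner $\mathcal L_{box}$ has $\mathrm{Spec}(d)\le 2d$ and $\mathrm{Inv}(d)\le\max\{3,d+1\}$.*

### 4.2 The Error-Driven-Featuring Protocol

The feature sets available to the teacher form a *feature lattice*, a family in which each nonempty member arises from another member by adding one feature. A chain $\emptyset=F_0\subset F_1\subset\dots\subset F_d$ is the simplest example.

The EDF protocol begins with no features and no examples. The teacher adds examples one at a time. Whenever the training set is an invalidation set, she adds features from the lattice until it no longer is. She cannot add features at any other time. The protocol ends when the learner outputs $c^*$.

Let $\mathrm{EDF}(d)$ be the supremum of the number of labels used by an optimal teacher, over all finite $X$, all targets, and all lattices that contain a sufficient set of $d$ features.

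## 5 Bounding Feature Set Costs and Teaching Costs for All Admissible Learners

In this section we state the lower bounds. The proofs are in the Appendix.

### 5.1 Bounding Feature Set Costs

A *sample* is a finite subset of $\mathbb R^d\times\{0,1\}$; it may give one point both labels. A class $H$ *realizes* a sample if some member of $H$ fits it. An *obstruction* for $H$ is a sample on the domain of $H$ that is not realized, although all of its proper subsets are. The hollow star number of $H$ is the supremum of the sizes of its obstructions.

A sample is an *increasing threshold sample for coordinate $i$* if $z_i<z'_i$ whenever it contains $(z,0)$ and $(z',1)$. Decreasing threshold samples are defined by the reverse inequality.

**Proposition 3.** *Let $d\geq1$, let $D_1,\dots,D_d\subseteq\mathbb R$ be infinite, and let $H$ be a class of binary functions on $D_1\times\dots\times D_d$. Suppose that $H$ has finite VC dimension and, for each coordinate, realizes every increasing threshold sample on this domain. Then $H$ has an obstruction with at least $d+1$ examples.*

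The coordinate thresholds themselves have VC dimension only $O(\log d)$. Nevertheless, no enlargement of finite VC dimension has hollow star number below $d+1$. Our main result is the consequence for teaching.

**Proposition 4.** *For every admissible learner and every $d\ge1$, at least one of the following holds.*

*(i) For some finite set of objects and some target, there is an insufficient set of $d$ features with invalidation cost at least $d+1$.*

*(ii) For every $n\ge1$, there are $n$ objects, a target, and a sufficient set of $d$ features with concept specification cost greater than $n/5$.*

*In both cases the features can be taken to have positive integer values.*

By Propositions 2 and 4, the least value of $\mathrm{Inv}(d)$ among admissible learners with $\mathrm{Spec}(d)<\infty$ is exactly $d+1$. For $d\ge2$, the learner $\mathcal L_{box}$ shows that the answer is unchanged if we require thresholds in both directions.

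| Learner | $\mathrm{Spec}(d)$ | $\mathrm{Inv}(d)$ |
|---|---|---|
| $\mathcal L_{1NN}$ | unbounded | $2$ |
| $\mathcal L_{lin}$ | $\le d+1$ | $d+2$ |
| $\mathcal L_{and}$ | $\le d$ | $d+1$ |
| $\mathcal L_{box}$, $d\ge2$ | $\le 2d$ | $d+1$ |
| any admissible learner with $\mathrm{Inv}(d)\le d$ | unbounded | $\le d$ |

*Table 1: Worst-case feature set costs. The first two rows are from Meek, Simard and Zhu (2016).*

Each assumption has a role. Without consistency, an invalidation set need not indicate that a feature is missing. Without monotonic sufficiency, we could run $\mathcal L_{and}$ on the first feature alone and obtain $\mathrm{Inv}(d)=2$ and $\mathrm{Spec}(d)=1$. Without thresholds, we could reduce each feature to the bit $\mathbf 1[f>0]$ and memorize the examples, obtaining $\mathrm{Inv}(d)=2$ and $\mathrm{Spec}(d)\le2^d$.

A bound of this kind is easy if the learner is assumed to learn all halfspaces. Every labeling of points in general position is linearly separable on every $d+1$ of them, so small obstructions force infinite VC dimension. For thresholds, this reasoning fails already for obstructions of size three. By the Erdős–Szekeres theorem, every sufficiently large subset of $\mathbb R^d$ contains a sequence of three points that is monotone in every coordinate, and no threshold labels them $1,0,1$.

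Our proof instead builds an obstruction one coordinate at a time. After a reduction to order-invariant classes, we add a labeled *guard* far away from a sample. Some guards make exactly one coordinate useless to the hypotheses that fit them. Such a guard lets us extend an obstruction in $d-1$ dimensions by one example. To find one, we pass to a minimal class and show that otherwise many guards could be nested indefinitely. Finite VC dimension would then yield a single Boolean function that agrees with all of them, and a combinatorial lemma shows that the class contains no such function.

### 5.2 Bounding Teaching Costs

Meek, Simard and Zhu show that $2(|F|+1)$ labels suffice for EDF with $\mathcal L_{lin}$ and a minimal sufficient feature set $F$. The next proposition gives the best bound of this form for admissible learners.

**Proposition 5.** *For every $d\ge1$, every admissible learner has $\mathrm{EDF}(d)\ge d$, even if lattices are restricted to chains. The learner $\mathcal L_{and}$, which uses the order in which features are taught, has $\mathrm{EDF}(d)=d$.*

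The upper bound concerns feature sets that are sufficient for $\mathcal L_{and}$. It is not a claim about all linearly separable targets.

## 6 Appendix

Here we prove the propositions. We write $[m]=\{1,\dots,m\}$ and identify a labeling of a finite set of points with the corresponding sample. The only result used without proof is the following (see Graham, Rothschild and Spencer 1990).

**Product Ramsey theorem.** *For all positive integers $d,m,n,c$ with $m\le n$ there is an $N$ with the following property. Let $E_1,\dots,E_d$ be sets of size $N$, and color the tuples $(B_1,\dots,B_d)$ of $m$-element subsets $B_i\subseteq E_i$ with $c$ colors. Then there are $n$-element subsets $A_i\subseteq E_i$ such that all tuples with $B_i\subseteq A_i$ for every $i$ have the same color.*

### The two learners

**Proposition 1.** *The learners $\mathcal L_{and}$ and $\mathcal L_{box}$ are admissible.*

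**Proof.** Call a negative example $(z,0)$ of a sample *covered* if $z_i\ge m_i$ for every $i\le d$. When $d=0$, every negative example is covered. A conjunction of increasing thresholds that accepts the positive examples also accepts any covered point. So no hypothesis of $\mathcal L_{and}$ fits a sample with a covered example.

If no example is covered, the output of $\mathcal L_{and}$ fits the sample. This is immediate for $d=0$. For $d\ge1$ the output rejects all negative examples by construction, and it accepts all positive examples because $t<m_d$.

Hence $\mathcal L_{and}$ is consistent, and $F$ is sufficient exactly when the fully labeled set $X$ has no covered example. This condition does not depend on the order of the features and is preserved when features are added. It holds for an increasing threshold on a single feature.

Similarly, some box fits a sample exactly when the smallest box containing its positive points contains no negative point, and then $\mathcal L_{box}$ fits it. This condition is also independent of order, is preserved when features are added, and holds for thresholds on one feature. ∎

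**Proposition 2.** *Let $d\ge1$. The learner $\mathcal L_{and}$ has $\mathrm{Spec}(d)\le d$ and $\mathrm{Inv}(d)\le d+1$. The learner $\mathcal L_{box}$ has $\mathrm{Spec}(d)\le 2d$ and $\mathrm{Inv}(d)\le\max\{3,d+1\}$.*

**Proof.** For $\mathcal L_{and}$, compute $m_1,\dots,m_d$ and $t$ from all of $X$. Choose positive examples attaining $m_1,\dots,m_{d-1}$ and a negative example attaining the maximum that defines $t$, omitting those whose values are infinite. These at most $d$ examples produce the same output as all of $X$. They are therefore a concept teaching set if $F$ is sufficient. If $F$ is insufficient, a covered example together with positive examples attaining $m_1,\dots,m_d$ is an invalidation set.

For $\mathcal L_{box}$, at most $2d$ positive examples determine the box. If $F$ is insufficient, take a negative point $q$ in that box and a minimal set $P$ of positive points whose box contains $q$. Suppose $|P|\ge3$. By minimality, each $p\in P$ has a coordinate $i$ in which it is the only member of $P$ with $p_i\le q_i$, or the only member with $p_i\ge q_i$. Two members cannot use the same coordinate, because a third member would satisfy neither inequality. Thus $|P|\le\max\{2,d\}$. ∎

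### Reduction to order-invariant families

An *order map* is a map $\alpha(z)=(\alpha_1(z_1),\dots,\alpha_d(z_d))$ with each $\alpha_i:\mathbb R\to\mathbb R$ nondecreasing. We specify the $\alpha_i$ only on the finitely many values that matter. For samples $W$ and $Z$, write $W\to Z$ if some order map satisfies $(\alpha(w),y)\in Z$ for every $(w,y)\in W$. This relation is transitive and includes containment. Two samples have the same *type* if one is mapped onto the other by an order map whose components are increasing bijections.

A *system* on $\mathbb R^d$ is a family $\mathcal S$ of samples with four properties.

- **(S1)** $\emptyset\in\mathcal S$, and no member of $\mathcal S$ gives a point both labels.
- **(S2)** If $W\to Z$ and $Z\in\mathcal S$, then $W\in\mathcal S$.
- **(S3)** If $Z\in\mathcal S$ and $z\in\mathbb R^d$, then $Z\cup\{(z,y)\}\in\mathcal S$ for some $y$.
- **(S4)** There is an integer $V$ such that no set of more than $V$ points has all of its labelings in $\mathcal S$.

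For a family closed under subsets, an *obstruction* is a minimal sample outside the family, and $\kappa$ denotes the supremum of the sizes of its obstructions. Thus $\kappa\le k$ means that a sample belongs to the family whenever all of its subsets of size at most $k$ do.

Coordinate $i$ is *relevant* to a system if the system contains a sample $\{(z,0),(z',1)\}$ in which $z$ and $z'$ differ only in coordinate $i$. By (S2), the system then contains all increasing threshold samples for $i$ if $z_i<z'_i$, and all decreasing ones if $z_i>z'_i$.

**Lemma 1.** *If $H$ satisfies the hypotheses of Proposition 3 and has no obstruction with more than $k$ examples, then there is a system $\mathcal S$ on $\mathbb R^d$ with every coordinate relevant and $\kappa(\mathcal S)\le k$.*

**Proof.** We first make realizability depend only on type. Fix $m$. Given $m$-element sets $B_i\subseteq D_i$, identify $B_1\times\dots\times B_d$ with $[m]^d$ in the order-preserving way. Color $(B_1,\dots,B_d)$ by the set of samples on $[m]^d$ that $H$ realizes under this identification. The product Ramsey theorem gives sets $A_i\subseteq D_i$ of size $2m$ on which the color is constant. Let $\Gamma_m$ be the product of the lower halves of the $A_i$.

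Given a sample on $\Gamma_m$, pad the values it uses in coordinate $i$ to an $m$-element set with values from the upper half of $A_i$. Two samples of the same type then correspond to the same sample on $[m]^d$. Hence, on $\Gamma_m$, realizability depends only on type.

There are countably many types, and each occurs on $\Gamma_m$ for all large $m$. By a diagonal argument, there is an infinite sequence of values of $m$ along which each type is eventually always realized or eventually never realized. Let $\mathcal S_0$ consist of the samples in $\mathbb R^d$ whose type is eventually realized.

Any finitely many samples can be moved by one type-preserving map into some $\Gamma_m$ on which their realizability agrees with membership in $\mathcal S_0$. Therefore $\mathcal S_0$ inherits the following from $H$: it is closed under subsets, it satisfies (S1), (S3) and (S4), it contains all increasing threshold samples, and $\kappa(\mathcal S_0)\le k$.

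Now define
$$\mathcal S=\{Z:\ W\in\mathcal S_0\text{ for every sample }W\text{ with }W\to Z\}.$$
Since $\emptyset\in\mathcal S\subseteq\mathcal S_0$, properties (S1) and (S4) hold. Transitivity gives (S2). If $W\to Z$ and $Z$ is an increasing threshold sample, then so is $W$. Hence $\mathcal S$ contains these samples, and every coordinate is relevant.

Suppose all subsets of $Z$ of size at most $k$ are in $\mathcal S$, and let $W\to Z$. Each subset of $W$ of size at most $k$ maps into one of them and so lies in $\mathcal S_0$. Thus $W\in\mathcal S_0$. This proves $\kappa(\mathcal S)\le k$.

It remains to prove (S3). For $p\in\mathbb Z^d$ put $K_N(p)=p+\{0,\frac1N,\dots,\frac{N-1}N\}^d$. For a sample $Y$ on $\mathbb Z^d$, let $Y_N$ replace each example $(p,y)$ by $K_N(p)\times\{y\}$. Rounding down shows that $Y_N\to Y$. Conversely, if $W\to Y$ and $|W|\le N$, then $W$ has the type of a subset of $Y_N$. To see this, in each coordinate send the values of $W$ that map to an integer $a$ to $a,a+\frac1N,\dots$ in increasing order. Consequently, $Y\in\mathcal S$ whenever $Y_N\in\mathcal S_0$ for infinitely many $N$.

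Let $Z\in\mathcal S$ and $z\in\mathbb R^d$. Membership depends only on type, so we may assume that all coordinates are integers. Fix $n$ and take $N$ large. Using (S3) for $\mathcal S_0$, extend $Z_N$ so that it labels all of $K_N(z)$. By the product Ramsey theorem with $m=1$, some subgrid of $K_N(z)$ of side $n$ has a constant label $y$.

In each coordinate $i$ and each interval $[a,a+1)$ with $a\in\mathbb Z$, retain $n$ of the $N$ values, choosing those of this subgrid when $a=z_i$. The retained sample has the type of $(Z\cup\{(z,y)\})_n$, which is therefore in $\mathcal S_0$. One label $y$ works for infinitely many $n$, and for this label $Z\cup\{(z,y)\}\in\mathcal S$. ∎

Let $h$ be a labeling of a finite grid $B_1\times\dots\times B_d$. A *change* of $h$ is a triple $(i,b,b')$, with $b<b'$ consecutive in $B_i$, such that $h$ differs at some two grid points that have $i$th coordinates $b$ and $b'$ and agree elsewhere.

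**Lemma 2.** *Let $\mathcal S$ be a system, with $V$ as in (S4). Every grid labeling in $\mathcal S$ has at most $V$ changes, and only finitely many systems are contained in $\mathcal S$.*

**Proof.** Let $h\in\mathcal S$ be a grid labeling. For each change, take the midpoint of a pair of points that witnesses it. Each midpoint has exactly one coordinate off the grid, and this coordinate and its value identify the change. An order map that fixes the grid can round each of these values up or down independently. So every labeling of the midpoints maps into $h$ and belongs to $\mathcal S$. By (S4), there are at most $V$ changes.

Let $\mathcal S'\subseteq\mathcal S$ be a system. By (S3), each $Z\in\mathcal S'$ extends to a grid labeling $h\in\mathcal S'$. The changes of $h$ divide each $B_i$ into at most $V+1$ intervals, and $h$ is constant on products of these intervals. Collapsing the intervals gives a sample $Y$ on $[V+1]^d$ with $Y\to h$ and $h\to Y$. Hence $Y\in\mathcal S'$ and $Z\to Y$. By (S2), $\mathcal S'$ is determined by its members on the finite set $[V+1]^d$. ∎

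### Two lemmas on Boolean functions

For $\psi:\{-1,1\}^d\to\{0,1\}$, let $\mathrm{Ess}(\psi)$ be the set of variables on which $\psi$ depends. A function obtained by fixing variables is still regarded as a function on $\{-1,1\}^d$. The first lemma is classical (see Salomaa 1963), and we include its short proof.

**Lemma 3.** *If $\psi$ is not constant, then some $i\in\mathrm{Ess}(\psi)$ can be fixed so that the resulting function $\psi'$ has $\mathrm{Ess}(\psi')=\mathrm{Ess}(\psi)\setminus\{i\}$.*

**Proof.** Choose $i\in\mathrm{Ess}(\psi)$ and a value $c$ so that $\psi'=\psi|_{z_i=c}$ depends on as many variables as possible. Suppose that $\psi'$ does not depend on some $j\in\mathrm{Ess}(\psi)\setminus\{i\}$. For some $b$, the function $\psi''=\psi|_{z_j=b}$ depends on $i$. Fixing $z_i=c$ in $\psi''$ gives $\psi'$. Hence $\mathrm{Ess}(\psi'')\supseteq\mathrm{Ess}(\psi')\cup\{i\}$, contrary to our choice. ∎

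Let $\mathcal B$ be a family of functions $\{-1,1\}^d\to\{0,1\}$. Call a pair $(\sigma,y)\in\{-1,1\}^d\times\{0,1\}$ *cheap* if requiring the value $y$ at $\sigma$ leaves all but at most one variable in use, that is, if
$$\Bigl|\bigcup_{\psi\in\mathcal B,\ \psi(\sigma)=y}\mathrm{Ess}(\psi)\Bigr|\ge d-1 .$$

**Lemma 4.** *Suppose that $\mathcal B$ is closed under fixing variables and contains, for each $i$, a function $\psi$ with $\mathrm{Ess}(\psi)=\{i\}$. Then no $\varphi\in\mathcal B$ satisfies $\varphi(\sigma)=y$ for all cheap pairs $(\sigma,y)$.*

**Proof.** Partition $[d]$ greedily into blocks $A_1,\dots,A_m$. At step $a$, among the members of $\mathcal B$ that depend on no variable of an earlier block, choose $\psi_a$ depending on the most variables, and put $A_a=\mathrm{Ess}(\psi_a)$. The one-variable functions ensure that this block is nonempty while any variable remains.

Suppose that $\varphi\in\mathcal B$ agrees with all cheap pairs. Call $a\in[m+1]$ *reachable* if there are assignments $u^0,u^1$ to $A_1\cup\dots\cup A_{a-1}$ such that
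$$\psi_b(u^y)=y\ \text{ for all }b<a\text{ and }y\in\{0,1\},\qquad\text{and}\qquad\varphi(u^0,\cdot)=\varphi(u^1,\cdot).$$
The index $1$ is reachable. Let $a$ be the largest reachable index, with assignments $u^0,u^1$. If $a=m+1$, then $(u^0,0)$ and $(u^1,1)$ are cheap while $\varphi(u^0)=\varphi(u^1)$, a contradiction. So $a\le m$.

Put $\varphi'=\varphi(u^0,\cdot)=\varphi(u^1,\cdot)$, a member of $\mathcal B$. Suppose it does not depend on some $i\in A_a$. Since $\psi_a$ does, there are assignments $v^0,v^1$ to $A_a$ that differ only at $i$ and satisfy $\psi_a(v^y)=y$. The assignments $(u^0,v^0)$ and $(u^1,v^1)$ then make $a+1$ reachable, which is impossible. Hence $\mathrm{Ess}(\varphi')\supseteq A_a$. As $\varphi'$ depends on no earlier block, the greedy choice forces $\mathrm{Ess}(\varphi')=A_a$.

By Lemma 3, some $\psi'\in\mathcal B$ depends on exactly the variables of $A_a$ with one removed. In particular $\psi'\ne\psi_a$, so there is an assignment $v$ to $A_a$ with $\psi'(v)\ne\psi_a(v)$. For each $y$, choose an assignment $w^y$ to the later blocks with $\psi_b(w^y)=y$ for all $b>a$. This is possible because the blocks are disjoint and the functions are nonconstant.

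Let $\sigma^y=(u^y,v,w^y)$. Every $\psi_b$ with $b\ne a$ takes the value $y$ at $\sigma^y$, and so does one of $\psi_a$ and $\psi'$. Thus both $(\sigma^0,0)$ and $(\sigma^1,1)$ are cheap. But $\varphi(\sigma^0)=\varphi'(v)=\varphi(\sigma^1)$, a contradiction. ∎

### The lower bounds

**Lemma 5.** *If $d\ge1$ and every coordinate is relevant to a system $\mathcal S$ on $\mathbb R^d$, then $\kappa(\mathcal S)\ge d+1$.*

**Proof.** We use induction on $d$. A system with a relevant coordinate contains every sample of size one. So $\{(z,0),(z,1)\}$ is an obstruction, which settles $d=1$.

Let $d\ge2$ and suppose that there is a counterexample. By Lemma 2, we may choose a counterexample $\mathcal S$ that is minimal under inclusion. Thus $\kappa(\mathcal S)\le d$. Let $V$ be as in (S4).

*Step 1: guards.* Let $g=(\sigma,y)\in\{-1,1\}^d\times\{0,1\}$. A *$g$-guard* for a sample $Z$ is an example $(t\sigma,y)$, where $t>0$ exceeds the absolute value of every coordinate occurring in $Z$. The type of $Z$ together with its guard does not depend on $t$. Define
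$$\mathcal S_g=\{Z:\ Z\text{ together with a }g\text{-guard belongs to }\mathcal S\}.$$
This is a system contained in $\mathcal S$. It contains $\emptyset$ because $\mathcal S$ contains all samples of size one, and the rest of (S1) and (S4) are inherited. For (S2), take $t$ large for both samples and let each component of the order map fix $\pm t$. For (S3), take $t$ large for the new point as well.

Let $Z$ be an obstruction for $\mathcal S_g$, with guard $e$. Then $Z\cup\{e\}$ is not in $\mathcal S$, so it contains an obstruction for $\mathcal S$. That obstruction includes all of $Z$, because deleting any example of $Z$ from $Z\cup\{e\}$ leaves a member of $\mathcal S$. If $Z\in\mathcal S$, it must also include $e$. Therefore
$$\kappa(\mathcal S)\ge|Z|,\qquad\text{and}\qquad\kappa(\mathcal S)\ge|Z|+1\ \text{ if }Z\in\mathcal S.\tag{1}$$

*Step 2: if at least $d-1$ coordinates are relevant to $\mathcal S_g$, then $\mathcal S_g=\mathcal S$.* By (1), $\kappa(\mathcal S_g)\le d$. If all coordinates are relevant to $\mathcal S_g$, the claim follows from the minimality of $\mathcal S$. It remains to rule out that exactly one coordinate, say the last, is irrelevant.

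For a sample $Z$ in $\mathbb R^{d-1}$, let $Z^0$ be obtained by appending the coordinate $0$ to each point. The family $\mathcal G=\{Z:Z^0\in\mathcal S_g\}$ is a system on $\mathbb R^{d-1}$. All of its coordinates are relevant, as we see by sending the last coordinate of each witnessing pair to $0$. By induction, $\mathcal G$ has an obstruction $Z$ with $|Z|\ge d$.

The last coordinate is relevant to $\mathcal S$. Hence, for a suitable sign $s\in\{-1,1\}$, the threshold sample
$$\widehat Z=\{((z,sy),y):(z,y)\in Z\}$$
belongs to $\mathcal S$. We claim that it is an obstruction for $\mathcal S_g$.

Each proper subset of $\widehat Z$ maps into a proper subset of $Z^0$, and so belongs to $\mathcal S_g$. Suppose that $\widehat Z$ itself belonged to $\mathcal S_g$. By (S3), we could extend it within $\mathcal S_g$ to label all the points of $Z^0$. By (S1) and the irrelevance of the last coordinate, the point $(z,0)\in\mathbb R^d$ would receive the label $y$ for every $(z,y)\in Z$. This would give $Z^0\in\mathcal S_g$, which is false.

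So $\widehat Z$ is an obstruction for $\mathcal S_g$ that lies in $\mathcal S$. By (1), $\kappa(\mathcal S)\ge d+1$, a contradiction. This completes Step 2.

*Step 3: cheap guards can always be added.* Let $\mathcal B$ consist of the labelings of $\{-1,1\}^d$ that belong to $\mathcal S$. By (S2), $\mathcal B$ is closed under fixing variables. Since each coordinate $i$ is relevant, $\mathcal B$ contains a function that depends exactly on $i$. Thus Lemma 4 applies.

Suppose that $\psi\in\mathcal B$ and $\psi(\sigma)=y$. Clipping each coordinate to $[-1,1]$ shows that $\psi\cup\{(2\sigma,y)\}\to\psi$. Hence $\psi\in\mathcal S_{(\sigma,y)}$, and every variable in $\mathrm{Ess}(\psi)$ is relevant to $\mathcal S_{(\sigma,y)}$. By Step 2, $\mathcal S_g=\mathcal S$ for every cheap pair $g$. In other words, adding a cheap guard to a member of $\mathcal S$ gives a member of $\mathcal S$.

*Step 4: nesting the guards.* List the cheap pairs as $(\sigma^1,y_1),\dots,(\sigma^M,y_M)$. Lemma 4 implies that $M\ge1$. Consider the sample
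$$\bigl\{\bigl((rM+j)\sigma^j,\ y_j\bigr):\ 0\le r\le V,\ 1\le j\le M\bigr\}.$$
Taken in increasing order of $rM+j$, each example is a cheap guard for its predecessors. So this sample belongs to $\mathcal S$. By (S3), extend it to a labeling $h\in\mathcal S$ of the grid $\{-L,\dots,L\}^d$, where $L=(V+1)M$.

Let $J_r=\{rM+1,\dots,rM+M\}$ for $0\le r\le V$. These $V+1$ sets are disjoint, and $h$ has at most $V$ changes by Lemma 2. Hence there is an $r$ for which no change $(i,b,b+1)$ has both $|b|$ and $|b+1|$ in $J_r$. For this $r$ and every $\sigma\in\{-1,1\}^d$, the labeling $h$ is constant on the subgrid $\{z:\sigma_iz_i\in J_r\text{ for all }i\}$.

Define $\varphi(\sigma)=h((rM+1)\sigma)$. Then $\varphi\in\mathcal B$ by (S2), and
$$\varphi(\sigma^j)=h\bigl((rM+j)\sigma^j\bigr)=y_j\qquad\text{for all }j\in[M].$$
This contradicts Lemma 4. ∎

**Proposition 3.** *Let $d\geq1$, let $D_1,\dots,D_d\subseteq\mathbb R$ be infinite, and let $H$ be a class of binary functions on $D_1\times\dots\times D_d$. Suppose that $H$ has finite VC dimension and, for each coordinate, realizes every increasing threshold sample on this domain. Then $H$ has an obstruction with at least $d+1$ examples.*

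**Proof.** Otherwise Lemma 1, with $k=d$, gives a system that contradicts Lemma 5. ∎

For the last two proofs, fix pairwise disjoint infinite sets $D_1,D_2,\dots$ of integers greater than $1$. Disjointness ensures that different coordinates define different features. We also use two observations.

First, for a consistent learner, $T$ is an invalidation set exactly when $H_{|F|}$ does not realize $F(T)$. Since the teacher may label all of $X$, the set $F$ is sufficient exactly when $H_{|F|}$ realizes $\{(F(x),c^*(x)):x\in X\}$.

Second, the number of ways to choose and label at most $n/5$ of $n\ge1$ objects is
$$\sum_{j\le n/5}\binom nj2^j\ \le\ \sum_{j=0}^n\binom nj2^j\,8^{\,n/5-j}\ =\ \Bigl(\tfrac54\cdot8^{1/5}\Bigr)^n\ <\ 1.9^n.\tag{2}$$

**Proposition 4.** *For every admissible learner and every $d\ge1$, either (i) some insufficient set of $d$ features on a finite set of objects has invalidation cost at least $d+1$, or (ii) for every $n\ge1$, some sufficient set of $d$ features on $n$ objects has concept specification cost greater than $n/5$. The features can be taken to have positive integer values.*

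**Proof.** Let $H$ be the restriction of $H_d$ to $D_1\times\dots\times D_d$. Given a nonempty increasing threshold sample for coordinate $i$ on this domain, take its points as objects and its coordinates as features $f_1,\dots,f_d$. The set $\{f_i\}$ is sufficient because the learner learns thresholds. By monotonic sufficiency, so is $\{f_1,\dots,f_d\}$. Hence $H$ realizes the sample.

If $H$ has finite VC dimension, Proposition 3 gives an obstruction with at least $d+1$ examples. Take one object for each example, with the corresponding features and label. The feature set is insufficient, and the only invalidation set consists of all the objects. This gives (i).

Otherwise, for any $n$, take as objects $n$ points shattered by $H$. The coordinate features are sufficient for all $2^n$ targets. Different targets need different concept teaching sets, so by (2) some target has none of size at most $n/5$. This gives (ii). ∎

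**Proposition 5.** *For every $d\ge1$, every admissible learner has $\mathrm{EDF}(d)\ge d$, even if lattices are restricted to chains. The learner $\mathcal L_{and}$, which uses the order in which features are taught, has $\mathrm{EDF}(d)=d$.*

**Proof.** For the lower bound we use a chain $F_j=\{f_1,\dots,f_j\}$, $0\le j\le d$. If $d=1$, take two objects with different labels and $f_1=c^*$. The feature is needed, and it cannot be added before a label is given. Let $d\ge2$, and let $H$ be the restriction of $H_{d-1}$ to $D_1\times\dots\times D_{d-1}$. As in the previous proof, $H$ realizes all increasing threshold samples.

Suppose that $H$ has finite VC dimension. By Proposition 3 it has an obstruction with at least $d$ examples. Use these as objects, let $f_1,\dots,f_{d-1}$ be the coordinates, and let $f_d=c^*$. Then $F_d$ is sufficient. The set $F_{d-1}$ is not, and by monotonic sufficiency neither are its subsets. So the teacher must add $f_d$. She can do so only when the training set invalidates $F_{d-1}$, which requires labeling every object.

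Suppose instead that $H$ has infinite VC dimension. Choose $n\ge5d$ with $(d+1)\,1.9^n<2^n$, and take as objects $n$ points shattered by $H$. Let $f_1,\dots,f_{d-1}$ be the coordinates and let $f_d$ be a constant in $D_d$. Then $F_d$ is sufficient for every target. A completed run ends with a pair $(F_j,T)$ that determines the target. By (2), some target requires more than $n/5\ge d$ labels.

For the upper bound, follow a path in the lattice from $\emptyset$ to a sufficient set of $d$ features. Let $F_j$ be the first set on the path that is sufficient for $\mathcal L_{and}$. If $j=0$, no labels are needed. Otherwise, let $T$ be the concept teaching set for $F_j$ constructed in the proof of Proposition 2, so that $|T|\le j\le d$.

Since $F_{j-1}$ is insufficient, some negative object satisfies $f_i\ge m_i$ for all $i<j$. Hence $T$ contains such an object, together with positive objects attaining $m_1,\dots,m_{j-1}$. So $T$ is an invalidation set for every earlier feature set on the path.

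The teacher presents the examples of $T$ in any order and adds the next feature on the path whenever there is a training error. No training error occurs with $F_j$, so she never passes it. Once all of $T$ has been presented, she must have reached $F_j$, and the learner outputs $c^*$. The protocol therefore ends after at most $d$ labels. ∎
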